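\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{On shrinkage estimation under spherical symmetry for non-concave balanced loss functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Let $X$ be spherically symmetric about $\theta\in\mathbb{R}^d$, with $\theta$ to be estimated under one of the balanced losses {\bf (i)} $\omega\rho(\|\delta-X\|^2)+(1-\omega)\rho(\|\delta-\theta\|^2)$ and {\bf (ii)} $\ell(\omega\|\delta-X\|^2+(1-\omega)\|\delta-\theta\|^2)$. Hobbad, Marchand and Ouassou gave cut-off points below which Baranchik estimators dominate $X$ when $\rho$ and $\ell$ are concave. We remove concavity, allowing $\rho$ and $\ell$ to be as convex as $t^{p/2}$. For $2\le p\le d-2$, we obtain cut-off points for the whole Baranchik class, which reduce to theirs at $p=2$. These involve the factor $(d-2)/(d+p-2)$, and we show that neither this factor nor its range of $p$ can be enlarged. For convex $\rho$ and $d\ge 3p+6$, our cut-off is within this factor of the exact James--Stein cut-off, whatever the distribution and the weight $\omega$. Explicit dominating estimators are also given for $p>d-2$.
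\end{abstract}

\section{Introduction}

Balanced losses, which go back to Zellner \cite{zellner}, charge an estimate both for its error and for its distance from a target estimator. With $X$ spherically symmetric about $\theta\in\mathbb{R}^d$, target $\delta_0(X)=X$ and weight $\omega\in[0,1)$, two such losses are
\begin{equation}\label{loss1}
\omega\,\rho(\|\delta-X\|^2)+(1-\omega)\,\rho(\|\delta-\theta\|^2)
\end{equation}
and
\begin{equation}\label{loss2}
\ell\left(\omega\|\delta-X\|^2+(1-\omega)\|\delta-\theta\|^2\right).
\end{equation}
The natural competitors of $X$ are the Baranchik \cite{bara} estimators
\begin{equation}\label{bar}
\delta_{a,s}(X)=\left(1-a(1-\omega)\frac{s(\|X\|^2)}{\|X\|^2}\right)X,
\end{equation}
where, throughout,
\begin{equation}\label{conds}
a>0,\qquad s:(0,\infty)\to(0,1]\ \hbox{ is non-decreasing and concave.}
\end{equation}
The choice $s\equiv1$ gives the James--Stein estimators $\delta^{JS}_\alpha(X)=(1-\alpha/\|X\|^2)X$.

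Marchand and Strawderman \cite{ms} found cut-off points on $a$ for dominance over $X$, for scale mixtures of normals and completely monotone $\rho'$ and $\ell'$. Hobbad, Marchand and Ouassou \cite{hmo} treated all spherically symmetric densities with $d\ge4$, and concave $\rho$ and $\ell$. The unbalanced versions of these results are due to Kubokawa, Marchand and Strawderman \cite{kms} and to Brandwein and Strawderman \cite{bs80}, respectively. All four papers rely on concavity: the loss is bounded by a tangent line, which leads back to squared error. The argument is unavailable for a loss as simple as $\|\delta-\theta\|^4$.

The work on non-concave losses known to us concerns $\omega=0$. Brown \cite{brown} and Berger \cite{berger76} treat general losses through expansions for large $\|\theta\|$, which do not give cut-off points for (\ref{bar}) valid at all $\theta$. Explicit improvements are available for particular models or losses; see Berger \cite{berger78} for the normal model with polynomial loss, Hwang \cite{hwang} for Student models, and Fourdrinier, Ouassou and Strawderman \cite{fos} for coordinatewise quartic loss.

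Here we extend Theorems 2.1 and 3.1 of \cite{hmo} to non-concave losses and arbitrary spherically symmetric distributions. For smooth $\rho$, the requirement $\rho''\le0$ is replaced by $t\rho''(t)/\rho'(t)\le p/2-1$ for some $p\ge2$. The result is easiest to state for convex $\rho$ and $d\ge3p+6$:
\begin{quote}
\emph{If $\delta_b^{JS}$ is no worse than $X$ at the single point $\theta=0$, then every estimator (\ref{bar}) with $a(1-\omega)<\frac{d-2}{d+p-2}\,b$ is better than $X$ at every $\theta$.}
\end{quote}
The main new tool is a sharp bound for the $p$-th moment of the James--Stein error on a sphere (Lemma \ref{key}).

Section 2 deals with loss (\ref{loss1}) and with the optimality of the constant, and Section 3 with loss (\ref{loss2}). Section 4 gives numerical cut-off points for quartic loss. The moment bound is proved in the Appendix.

\section{Risk analysis for loss $\omega\rho(\|\delta-X\|^2)+(1-\omega)\rho(\|\delta-\theta\|^2)$}

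\subsection{Preliminary results and definitions}

Write $X=\theta+RU$, with $U$ uniform on the unit sphere and independent of $R$. We assume $\mathbb{P}(R>0)=1$; a density is not needed. Set $W=R^2$, $S=\|X\|^2$, $\lambda=\|\theta\|$, and let $\E_r$ denote expectation given $R=r$. Derivatives of convex or concave functions are taken from the right. For $p\ge2$, the conditions on the loss are:
\begin{description}
\item[C0($p$):] $\psi$ is convex and strictly increasing on $[0,\infty)$, $\psi(0)=0$, and $v\mapsto\psi(v^{2/p})$ is concave.
\item[C1($p$):] $\rho=\phi\circ\psi$, where $\psi$ satisfies {\bf C0}($p$), and $\phi$ is concave and non-decreasing with $\phi(0)=0$ and $0<\phi'(0)<\infty$.
\end{description}
The losses of \cite{hmo} correspond to $\psi(t)=t$ and $p=2$. New examples include: {\bf (i)} $t^{p/2}$; {\bf (ii)} non-zero polynomials of degree at most $p/2$ with non-negative coefficients and no constant term; and {\bf (iii)} the bounded S-shaped functions $1-\exp(-t^{p/2})$, $t^{p/2}/(1+t^{p/2})$ and $\min(t^{p/2},1)$. More generally, {\bf C1}($p$) holds for every $\rho\in C^2[0,\infty)$ with $\rho(0)=0$, $\rho'>0$ and $t\rho''(t)/\rho'(t)\le p/2-1$. To see this, take $\psi'(t)=\exp\int_0^t(\rho''/\rho')_+$, so that $\rho'/\psi'$ is non-increasing.

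For $2\le p\le d-2$, define
\begin{equation}\label{const}
\kappa=\frac{d-2}{d+p-2},\qquad
\Lambda=\begin{cases}1&\hbox{if } d\ge3p+6,\\[2pt] \dfrac{2d-4}{2d-p-2}&\hbox{otherwise,}\end{cases}
\qquad [v]_\Lambda=\max(v,\Lambda v).
\end{equation}
Thus $1\le\Lambda<2$, and $\Lambda=1$ when $p=2$. We also use
\[
c=\frac{d-2-p}{d},\qquad c_1=\frac{d-4}{d},\qquad
m_\gamma=\frac1{\max(\lambda^2,r^2)+\gamma\min(\lambda^2,r^2)},
\]
and, for $b>0$,
\begin{equation}\label{G}
G_b(w)=\psi\left(\frac{(w-b)^2}{w}\right)-\psi(w).
\end{equation}
Note that $(W-b)^2/W$ is the squared error of $\delta_b^{JS}$ at $\theta=0$.

\begin{lem}\label{key}
Let $2\le p\le d-2$ and $\alpha,r>0$. For all $\theta$,
\[
\left\{\E_r\|\delta^{JS}_\alpha(X)-\theta\|^p\right\}^{2/p}\le r^2+\frac{\alpha}{d}\left\{(d+p-2)\alpha-2(d-2)r^2\right\}m_\gamma ,
\]
where $\gamma=c_1$ if $\alpha\le2\kappa r^2$ or $d\ge3p+6$, and $\gamma=c$ otherwise.
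\end{lem}

The proof is in the Appendix. The ratio $(d+p-2)/d$ also appears in the sharp moment inequality of \cite{ilms} for a \emph{fixed} translate of $U$; here the translation depends on $U$. The next lemma carries the bound over to Baranchik estimators, with a weight that is monotone in the radius.

\begin{lem}\label{cond}
Let $2\le p\le d-2$, let $\psi$ satisfy {\bf C0}($p$) and $s$ satisfy (\ref{conds}), and put $g(X)=-\kappa b\,s(S)X/S$ with $b>0$. For each $\theta$, there are a non-decreasing $\mu:(0,\infty)\to[0,1]$ and a non-increasing $\Pi$ such that, for all $r>0$,
\begin{align}
\E_r\,\psi(\|X+g(X)-\theta\|^2)-\psi(r^2)&\le\mu(r)\,[G_b(r^2)]_\Lambda,\label{c1}\\
\E_r\,\psi(\|g(X)\|^2)\le \Pi(r)&\le\mu(r)\,\psi(b^2/r^2).\label{c2}
\end{align}
Inequality (\ref{c1}) is strict if $\sup s<1$.
\end{lem}

\noindent{\bf Proof.} Set $\alpha=\kappa b$ and
\[
u_\gamma=\kappa\,\frac{d-2}{d}\,r^2m_\gamma\in(0,1),\qquad \bar s(r)=\frac{\E_r\{s(S)/S\}}{\E_r(1/S)},\qquad \mu(r)=\bar s(r)\,u_{c_1}.
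\]
We will use
\begin{equation}\label{ratio}
\frac{m_c}{m_{c_1}}\le\frac{1+c_1}{1+c}=\frac{2d-4}{2d-p-2}\le\frac{d+p-2}{d}.
\end{equation}
Given $R=r$, the squared error of $\delta_\alpha^{JS}$ is $Y=r^2-\alpha+\alpha(\lambda^2-r^2+\alpha)/S$. With $s=s(S)$,
\[
\|X+g(X)-\theta\|^2=(1-s)r^2+sY-s(1-s)\alpha^2/S .
\]
By convexity, the left side of (\ref{c1}) is at most $\E_r[s(S)\{\psi(Y)-\psi(r^2)\}]$, strictly so if $\sup s<1$. The function $S\{\psi(Y)-\psi(r^2)\}$ is non-increasing in $S$, because its derivative is, almost everywhere,
\[
\psi(Y)-\psi(r^2)-\psi'(Y)(Y-r^2+\alpha)\le-\alpha\psi'(Y)\le0 .
\]
Lemma \ref{cov}, applied to the law of $S$ reweighted by $1/S$, therefore bounds the left side of (\ref{c1}) by $\bar s(r)\{\E_r\psi(Y)-\psi(r^2)\}$. Lemma \ref{key} reads
\[
(\E_rY^{p/2})^{2/p}\le(1-u_\gamma)\,r^2+u_\gamma\,(r^2-b)^2/r^2 .
\]
Jensen's inequality for $\psi(v^{2/p})$, followed by the convexity of $\psi$, gives $\E_r\psi(Y)-\psi(r^2)\le u_\gamma G_b(r^2)$. Since $G_b(r^2)\le0$ exactly when $\alpha\le2\kappa r^2$, (\ref{c1}) follows from (\ref{ratio}).

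For (\ref{c2}), take $\Pi(r)=\E_r\psi(\alpha^2s(S)/S)$, which is non-increasing by Lemma \ref{super}. The first inequality holds since $s^2\le s$. We have $\psi(uv)\le u\psi(v)$ for $u\in[0,1]$, so $S\psi(\alpha^2/S)$ is non-increasing in $S$. The same covariance and Jensen steps, with Lemma \ref{inv} and (\ref{ratio}), yield
\[
\Pi(r)\le\bar s(r)\,\E_r\psi(\alpha^2/S)\le\bar s(r)\,\psi(\alpha^2m_c)\le\bar s(r)\,\psi(u_{c_1}b^2/r^2)\le\mu(r)\,\psi(b^2/r^2).
\]

It remains to show that $\mu$ is non-decreasing. For $r\le\lambda$, it is a constant multiple of
\[
\frac{r^2\,\E_r\{s(S)/S\}}{(\lambda^2+c_1r^2)\,\E_r(1/S)} .
\]
The numerator is non-decreasing by Lemma \ref{super}, and the denominator is non-increasing by Lemma \ref{inv} with $p=2$. For $r\ge\lambda$, $u_{c_1}$ is non-decreasing. So is $\bar s$. Indeed, this is clear if $\lambda=0$, and otherwise the reweighted density of $S$ is proportional to
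\[
t^{-1}\left[\{t-(r-\lambda)^2\}\{(r+\lambda)^2-t\}\right]_+^{(d-3)/2}.
\]
Both endpoints of its support increase with $r$, so this family has an increasing likelihood ratio. \qed

\subsection{Dominance findings}

In this subsection we assume that
\begin{equation}\label{stand}
\E\rho(W)<\infty\quad\hbox{and}\quad K=\E\,\phi'(\psi(W))>0 .
\end{equation}
Following \cite{bs80,ms,hmo}, we reweight the model by the slope of the concave function, and write $\E^\star h(W)=\E\{h(W)\phi'(\psi(W))\}/K$. Since $v\phi'(v)\le\phi(v)$, we have $\E^\star\psi(W)<\infty$. The expectations below are thus well defined in $(-\infty,\infty]$. Terms multiplied by $\omega$ are omitted when $\omega=0$.

\begin{theorem}\label{main}
Let $2\le p\le d-2$, and let $\rho$ satisfy {\bf C1}($p$) and (\ref{stand}). Suppose that $b>0$ satisfies
\begin{equation}\label{cut}
\omega\,\phi'(0)\,\E^\star\psi(b^2/W)+(1-\omega)\,K\,\E^\star[G_b(W)]_\Lambda\le0 .
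\end{equation}
Then, under loss (\ref{loss1}), every estimator $\delta_{a,s}$ satisfying (\ref{conds}) and
\begin{equation}\label{cuta}
a(1-\omega)<\frac{d-2}{d+p-2}\;b
\end{equation}
has smaller risk than $X$ at every $\theta$. Condition (\ref{cut}) holds for all sufficiently small $b$ if $\E^\star\psi(1/W)<\infty$, and in particular if $X$ has a bounded density.
\end{theorem}

\noindent{\bf Proof.} Write $\delta_{a,s}=X+g(X)$ as in Lemma \ref{cond}, with $s$ replaced by $a(1-\omega)s/(\kappa b)$, whose supremum is less than $1$. Concavity gives $\phi(v)\le\phi'(0)v$ and $\phi(v)-\phi(v_0)\le\phi'(v_0)(v-v_0)$. Hence the difference $\Delta\mathcal R(\theta)$ between the risks of $\delta_{a,s}$ and $X$ satisfies
\[
\Delta\mathcal R(\theta)<\omega\phi'(0)\,\E\,\Pi(R)+(1-\omega)K\,\E^\star\{\mu(R)[G_b(W)]_\Lambda\},
\]
provided the right side is finite. Both $\Pi(r)$ and $\phi'(\psi(r^2))$ are non-increasing, so $\E\,\Pi(R)\le\E^\star\Pi(R)$ by Lemma \ref{cov}. Together with (\ref{c2}) and (\ref{cut}), this gives finiteness, and
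\[
\Delta\mathcal R(\theta)<\E^\star\{\mu(R)\Psi_b(W)\},\qquad
\Psi_b(w)=\omega\phi'(0)\psi(b^2/w)+(1-\omega)K[G_b(w)]_\Lambda .
\]
Now $G_b(w)=\psi(w-D(w))-\psi(w)$, where $D(w)=2b-b^2/w$ is increasing and vanishes at $b/2$. As $\psi$ is increasing and convex, $G_b$ is non-negative on $(0,b/2]$ and non-increasing on $[b/2,\infty)$. The same is then true of $\Psi_b$. There is thus a $w_0\in[b/2,\infty]$ with $\Psi_b\ge0$ to its left and $\Psi_b\le0$ to its right. Let $\mu_0=\mu(\sqrt{w_0})$, understood as a limit if $w_0=\infty$. Since $\mu$ is non-decreasing,
\begin{equation}\label{cross}
\E^\star\{\mu(R)\Psi_b(W)\}\le\mu_0\,\E^\star\Psi_b(W)\le0,
\end{equation}
which proves dominance.

For the last assertion, $\Psi_b(w)$ is convex in $b$ and vanishes at $b=0$. Therefore $\Psi_b(w)/b$ decreases to $-2(1-\omega)K\psi'(w-)<0$ as $b\downarrow0$. Monotone convergence applies because $G_1(w)\le\psi(1/w)$. Finally, $\psi(1/w)\le\psi(1)\max(1,w^{-p/2})$, which is integrable under a bounded density since $p<d$. \qed

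\medskip
For convex $\rho$, the sufficient condition comes close to being necessary.

\begin{cor}\label{origin}
Let $2\le p\le d-2$, and let $\rho$ satisfy {\bf C0}($p$) with $\E\rho(W)<\infty$. Let $b_0$ be the supremum of those $b\ge0$ for which the risk of $\delta_b^{JS}$ under (\ref{loss1}) is at most that of $X$ at $\theta=0$. Then $\delta_{a,s}$ dominates $X$ whenever $a(1-\omega)<\kappa b_0/\Lambda$. In particular, the supremum $\alpha_0$ of those $\alpha\ge0$ for which $\delta_\alpha^{JS}$ is nowhere worse than $X$ satisfies
\[
\kappa\, b_0/\Lambda\le\alpha_0\le b_0 .
\]
\end{cor}

\noindent{\bf Proof.} Take $\phi(v)=v$ and $\psi=\rho$, so that $K=1$ and $\E^\star=\E$. The risk difference of $\delta_b^{JS}$ at the origin is $\omega\E\psi(b^2/W)+(1-\omega)\E G_b(W)$. Suppose it is non-positive, and put $b'=b/\Lambda$. For $j=1,2$ we have $b'^2/w-2b'\le\Lambda^{-j}(b^2/w-2b)$, so that $G_{b'}\le\Lambda^{-j}G_b$ by convexity. Hence $[G_{b'}]_\Lambda\le G_b/\Lambda$. Also $\psi(b'^2/w)\le\psi(b^2/w)/\Lambda$. Thus $b'$ satisfies (\ref{cut}). The bound $\alpha_0\le b_0$ is immediate. \qed

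\medskip
The ratio $\kappa/\Lambda$ depends on neither the distribution nor $\omega$. It always exceeds $1/4$, and it tends to $1$ as $d/p\to\infty$.

We next show that the factor in (\ref{cuta}) cannot be increased, and that it is no longer valid for $p>d-2$. Take $\omega=0$ and $\rho(t)=\psi(t)=t^{p/2}$, and let $\mathcal F$ be the class of spherically symmetric densities with $1\le R\le2$. For these, $G_2(W)\le0$, so (\ref{cut}) holds with $b=2$ whatever the value of $\Lambda$.

\begin{theorem}\label{sharp}
Let $d\ge4$, $p\ge2$ and $\kappa=(d-2)/(d+p-2)$, and consider the loss $\|\delta-\theta\|^p$.
\begin{enumerate}
\item[{\bf (a)}] For every $\alpha>2\kappa$, there is a density in $\mathcal F$ for which $\delta_\alpha^{JS}$ is worse than $X$ at some $\theta$.
\item[{\bf (b)}] If $p>d-2$, the same is true for some $\alpha\in(0,2\kappa)$.
\end{enumerate}
\end{theorem}

\noindent{\bf Proof.} For $\lambda>1$, let $\Phi(\eta)$ be the risk of $\delta_\alpha^{JS}$ given $R=1$, as a function of $\eta=\theta/\lambda^2$. As shown in Section 6.2, whose notation we use, $\Phi$ is a radial $C^2$ function on the unit ball with $\Phi(0)=1$, and by (\ref{lap}),
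\[
\Delta\Phi=p\alpha\,\E\left[Y^{q-1}V^2\{(d+p-2)(\alpha-2\kappa)+2(d-2)(\alpha-1)\,\eta^\top U\}\right].
\]
If $\alpha>2\kappa$, this is positive near $\eta=0$. If $p>d-2$ and $\alpha=2\kappa<1$, it is positive for $0<\|\eta\|<1$, because $Y^{q-1}V^2$ is strictly decreasing in the centered variable $\eta^\top U$. In either case $\Phi(\eta)>1$ for some $\eta\ne0$. At the corresponding $\theta$, the conditional risk difference is continuous in $(\alpha,r)$ near $r=1$. It therefore remains positive for the uniform density on a thin shell $1\le R\le1+\epsilon$, and after a small decrease of $\alpha$. \qed

\medskip
For large $p$, James--Stein estimators can have infinite risk. Dominance is nevertheless achieved with $s(t)=t/(t+b)$, and without any inverse moment condition. Put
\[
\kappa_0=\frac{d-2}{4d(p-1)},\qquad \widetilde G_b(w)=\psi\left(w-\frac{b(2w-b)}{w+b}\right)-\psi(w).
\]

\begin{theorem}\label{allp}
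Let $d\ge4$ and $p\ge2$, and let $\rho$ satisfy {\bf C1}($p$) and (\ref{stand}). All sufficiently small $b>0$ satisfy
\begin{equation}\label{cut2}
\omega\,\phi'(0)\,\psi(b)\,\E^\star\left(\frac b{W+b}\right)+(1-\omega)\,K\,\E^\star\widetilde G_b(W)\le0 .
\end{equation}
For any $b>0$ satisfying (\ref{cut2}) and $0<\alpha\le\kappa_0b$, the estimator $\{1-\alpha/(\|X\|^2+b)\}X$ has smaller risk than $X$ at every $\theta$ under loss (\ref{loss1}).
\end{theorem}

\noindent{\bf Proof.} Let $g(X)=-\kappa_0bX/(S+b)$ and $m=1/(\lambda^2+r^2+b)$. We start from the usual smoothness inequality for $L^p$ (see \cite{pinelis}):
\[
\{\E_r\|X+g-\theta\|^p\}^{2/p}\le r^2+2\,\E_r(X-\theta)^\top g+(p-1)\{\E_r\|g\|^p\}^{2/p}.
\]
It holds because, by H\"older's inequality, the second derivative of $t\mapsto\{\E_r\|X-\theta+tg\|^p\}^{2/p}$ is at most $2(p-1)\{\E_r\|g\|^p\}^{2/p}$.

We have $\operatorname{div}g\le-\kappa_0b(d-2)/(S+b)$. The divergence theorem and Jensen's inequality on the ball then give $\E_r(X-\theta)^\top g\le-\kappa_0b\,r^2m(d-2)/d$. From $\lambda^2\le2S+2r^2$ we get
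\[
\|g\|^2\le\kappa_0^2b^2/(S+b)\le\kappa_0^2b^2m(2+3r^2/b).
\]
Let $\mu(r)=2(p-1)\kappa_0^2(r^2+b)m$, which is non-decreasing with values in $(0,1)$. The three bounds combine to give
\[
\{\E_r\|X+g-\theta\|^p\}^{2/p}\le r^2+2(p-1)\kappa_0^2\,m\,b\left(b-\tfrac52r^2\right)<r^2-\mu(r)\frac{b(2r^2-b)}{r^2+b}.
\]
As in Lemma \ref{cond}, it follows that
\begin{equation}\label{c3}
\E_r\psi(\|X+g-\theta\|^2)-\psi(r^2)<\mu(r)\,\widetilde G_b(r^2).
\end{equation}
So far, only $d\ge3$ has been used.

Next, $\E_r\psi(\|g\|^2)\le\Pi(r):=\kappa_0^2\,b\,\psi(b)\,\E_r(S+b)^{-1}$. By Lemma \ref{super} with $p=2$, $\E_r(S+b)^{-1}$ is non-increasing in $r$ and in $\lambda$. It is thus at most $1/\{\max(\lambda^2,r^2)+b\}\le2m$, and $\Pi(r)\le\mu(r)\psi(b)\,b/(r^2+b)$. By convexity, these bounds and (\ref{c3}) persist when $g,\mu,\Pi$ are all multiplied by $\alpha/(\kappa_0b)\le1$. The proof of Theorem \ref{main} now applies, with $D(w)=b(2w-b)/(w+b)$.

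Finally, divide (\ref{cut2}) by $b$ and let $b\downarrow0$. The first term tends to $0$, since $\psi(b)/b$ stays bounded. So does the contribution of $\{W<b/2\}$, where $0\le\widetilde G_b(W)\le\psi(b)$. Elsewhere, $\widetilde G_b(W)/b$ is non-positive and tends to $-2\psi'(W-)<0$. By Fatou's lemma, the upper limit is negative. \qed

\subsection{Examples and discussion}

\subsubsection{Concave $\rho$}
With $\psi(t)=t$ and $p=2$, we have $\Lambda=1$ and $G_b(w)=b^2/w-2b$, and the condition $p\le d-2$ becomes $d\ge4$. Conditions (\ref{cut}) and (\ref{cuta}) reduce to
\[
a<\frac{2K(d-2)/d}{\{\omega\rho'(0)+K(1-\omega)\}\,\E^\star(W^{-1})}.
\]
This is Theorem 2.1 of \cite{hmo}, with finiteness of the risk of $X$ in place of $\E W<\infty$.

\subsubsection{Quartic loss}
For $\rho(t)=t^2$, $d\ge6$, and finite $\E W^2$ and $\E W^{-2}$, the constant $b_0$ of Corollary \ref{origin} is the positive root of
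\begin{equation}\label{cubic}
\frac{\E(W^{-2})}{1-\omega}\,b^3-4\,\E(W^{-1})\,b^2+6b-4\,\E(W)=0 .
\end{equation}
The root is unique, since the risk at the origin is strictly convex in $b$. The cut-off point thus depends on the model through three moments only. For instance, $\E W^j=d/(d+2j)$ for the uniform distribution on a ball of radius one.

\subsubsection{A bounded loss}
The function $\rho(t)=1-\exp(-t^2)$ is neither convex nor concave. For $d\ge6$, Theorem \ref{main} applies with $p=4$ and $K=\E\exp(-W^2)$. It gives dominance for $a(1-\omega)<b(d-2)/(d+2)$ whenever
\[
\E\left\{\exp(-W^2)\left(\frac{\omega\, b^4}{KW^2}+(1-\omega)\left[\frac{(W-b)^4}{W^2}-W^2\right]_\Lambda\right)\right\}\le0 .
\]
Dimensions $4$ and $5$ are covered by Theorem \ref{allp}.

\section{Risk analysis for loss $\ell\left(\omega\|\delta-X\|^2+(1-\omega)\|\delta-\theta\|^2\right)$}

\subsection{Dominance finding}

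Here the slope of $\phi$ at zero may be infinite:
\begin{description}
\item[C2($p$):] $\ell=\phi\circ\psi$, where $\psi$ satisfies {\bf C0}($p$), and $\phi$ is concave and non-decreasing with $\phi(0)=0$.
\end{description}
The function $\psi_\omega(t)=\psi((1-\omega)t)$ also satisfies {\bf C0}($p$). Let $G_{b,\omega}$ and $\widetilde G_{b,\omega}$ be $G_b$ and $\widetilde G_b$ with $\psi_\omega$ in place of $\psi$, and put $\chi(w)=\phi'(\psi_\omega(w))$.

\begin{theorem}\label{ell}
Let $\ell$ satisfy {\bf C2}($p$), with $\E\,\ell((1-\omega)W)<\infty$ and $\mathbb{P}(\chi(W)>0)>0$. Under loss (\ref{loss2}), $\delta_{a,s}$ has smaller risk than $X$ at every $\theta$ in each of the following cases:
\begin{enumerate}
\item[{\bf (a)}] $2\le p\le d-2$, $s$ satisfies (\ref{conds}), $\E\{\chi(W)[G_{b,\omega}(W)]_\Lambda\}\le0$, and $0<a<\kappa b$;
\item[{\bf (b)}] $d\ge3$, $p\ge2$, $s(t)=t/(t+b)$, $\E\{\chi(W)\widetilde G_{b,\omega}(W)\}\le0$, and $0<a\le\kappa_0b$.
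\end{enumerate}
The condition on $b$ holds for all small $b$ if $\E\{\chi(W)\psi(1/W)\}<\infty$ in case (a), and if $\E\chi(W)<\infty$ in case (b).
\end{theorem}

\noindent{\bf Proof.} Write $\delta_{a,s}=X+(1-\omega)g(X)$. Expanding the squares, as in \cite{ms}, shows that the argument of $\ell$ in (\ref{loss2}) is
\[
(1-\omega)\left\{\omega W+(1-\omega)\|X+g(X)-\theta\|^2\right\}.
\]
The concavity of $\phi$ and the convexity of $\psi_\omega$ give
\[
\Delta\mathcal R(\theta)\le(1-\omega)\,\E\left[\chi(W)\left\{\psi_\omega(\|X+g(X)-\theta\|^2)-\psi_\omega(W)\right\}\right].
\]
Negative parts are integrable, since $\chi(w)\psi_\omega(w)\le\ell((1-\omega)w)$. Condition on $R$, and apply the strict form of (\ref{c1}) in case (a) and (\ref{c3}) in case (b), rescaled as before. The sign change argument (\ref{cross}) then gives $\Delta\mathcal R(\theta)<0$. The statements on small $b$ follow as in Theorems \ref{main} and \ref{allp}. \qed

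\subsection{Examples and discussion}

For $\psi(t)=t$, part (a) returns the cut-off point of Theorem 3.1 in \cite{hmo}. For $\ell(t)=t^{p/2}$, the cut-off point on $a$ does not depend on $\omega$; this was observed for $p<2$ in \cite{ms,hmo}.

If $R\ge r_0$ almost surely, then $b=2r_0^2$ is always permitted. For $2\le p\le d-2$, the estimators with $a<2r_0^2(d-2)/(d+p-2)$ therefore dominate $X$ simultaneously for all such models and all $\ell$ covered by Theorem \ref{ell}. By Theorem \ref{sharp}, this bound is the best possible one at $\omega=0$.

\section{Numerical illustration}

Let $X\sim N_d(\theta,I_d)$ and take $\rho(t)=t^2$ in (\ref{loss1}), a case not covered by \cite{ms} or \cite{hmo}. Equation (\ref{cubic}) becomes
\[
\frac{b^3}{(1-\omega)(d-2)(d-4)}-\frac{4b^2}{d-2}+6b-4d=0,
\]
and $\Lambda=1$ for $d\ge18$. The table gives the interval $[\kappa b_0,b_0]$, rounded outwards.
\begin{center}
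\begin{tabular}{c|ccc}
 & $d=18$ & $d=50$ & $d=100$\\ \hline
$\omega=0$ & $[23.0,\ 28.8]$ & $[85.2,\ 92.4]$ & $[184.6,\ 192.2]$\\
$\omega=1/2$ & $[13.3,\ 16.7]$ & $[45.1,\ 48.9]$ & $[95.0,\ 99.0]$
\end{tabular}
\end{center}
When $a(1-\omega)$ lies below the interval, all estimators (\ref{bar}) dominate $X$. When it lies above, the James--Stein estimator does not.

\section{Concluding remarks}

The dominance results of \cite{hmo} do not depend on concavity of the loss. For $d\ge4$, any finite bound on $t\rho''(t)/\rho'(t)$ leads to explicit improvements on $X$. For $p\le d-2$, the whole Baranchik class is available, with $(d-2)/(d+p-2)$ in place of $(d-2)/d$. Whenever $X$ is minimax, so are these estimators.

The optimality in Theorem \ref{sharp} is that of a factor valid for all distributions and weights. Larger cut-off points are possible for particular models, as in \cite{ms}. We do not claim that $\kappa_0$, or the value of $\Lambda$ for $p>2$ and $d<3p+6$, is optimal.

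\section{Appendix}

\subsection{Two auxiliary lemmas}

The first is the classical covariance inequality. The second uses superharmonicity in the manner of \cite{ms,hmo}; its last assertion goes back to \cite{bs78}.

\begin{lem}\label{cov}
Two functions of a real random variable that are monotone in the same direction have non-negative covariance, when it exists. If they are monotone in opposite directions, the covariance is non-positive. By truncation, the corresponding inequality between expectations also holds for non-negative functions that are not integrable.
\end{lem}

\begin{lem}\label{super}
Let $2\le p\le d-2$, let $\psi$ satisfy {\bf C0}($p$) and $s$ satisfy (\ref{conds}), and let $\alpha>0$. Then $\E_r\psi(\alpha^2s(S)/S)$ is non-increasing in $r$ and in $\lambda$. Moreover, $r^2\,\E_r\{s(S)/S\}$ is non-decreasing in $r$.
\end{lem}

\noindent{\bf Proof.} The function $s$ is an infimum of affine functions $A+Bt$ with $A,B\ge0$. With $v=t^{-p/2}$, it follows that $\{s(t)/t\}^{p/2}=\inf(Av^{2/p}+B)^{p/2}$ is concave and non-decreasing in $v$. Hence $\psi(\alpha^2s(\|x\|^2)/\|x\|^2)$ is a concave non-decreasing function of the superharmonic function $\|x\|^{-p}$. It is therefore superharmonic, and its spherical means are non-increasing in $r$. The law of $S$ is symmetric in $(r,\lambda)$, which gives monotonicity in $\lambda$. Finally,
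\[
r^2\,\E_r\frac{s(S)}S=\E\,\frac{s(r^2\|\theta/r+U\|^2)}{\|\theta/r+U\|^2}.
\]
Increasing $r$ increases the function $s(r^2\,\cdot)$ and decreases $\|\theta/r\|$. By the first part with $p=2$, neither change decreases the expectation. \qed

\subsection{A differential equation for the risk on a sphere}

By scaling, it suffices to prove Lemma \ref{key} for $r=1$. Put
\[
q=p/2,\qquad\sigma=(p-2)/d,\qquad\varepsilon=4/d,\qquad\beta=\alpha-1,
\]
so that $c+\sigma=c_1=1-\varepsilon$. Let
\begin{equation}\label{k}
k=(1+\sigma)(\alpha-2\kappa)=(1+\sigma)\beta-c=(1+c_1)\beta-c\alpha=\alpha-2+\varepsilon+\sigma\alpha .
\end{equation}
The squared error of $\delta^{JS}_\alpha$ is $Y=\|\theta-\beta U\|^2/\|\theta+U\|^2$, and we must show that
\begin{equation}\label{goal}
(\E Y^q)^{1/q}\le1+\alpha k\,m_\gamma ,
\end{equation}
where $\gamma=c_1$ if $k\le0$ or $d\ge3p+6$, and $\gamma=c$ otherwise. The coordinate $T$ of $U$ along $\theta$ has density proportional to $(1-t^2)^{(d-3)/2}$. Hence, for $f\in C^1[-1,1]$,
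\begin{equation}\label{stein}
(d-1)\,\E\{Tf(T)\}=\E\{(1-T^2)f'(T)\}.
\end{equation}

Suppose that $\lambda\ge1$, and set $\eta=\theta/\lambda^2$ and $x=\|\eta\|^2=\lambda^{-2}$. With $A=\|U-\beta\eta\|$ and $B=\|U+\eta\|$,
\[
Y=\frac{A^2}{B^2}=\alpha(1+\beta x)V-\beta,\qquad V=\frac1{B^2}=\frac1{1+x+2\sqrt x\,T}\le\frac1{1-T^2}.
\]
Let $N(x)=(\E Y^q)^{1/q}$. For any $p\ge2$, $Y^q=A^pB^{-p}$ is $C^2$ in $\eta$ on the open unit ball and analytic near $0$. Its expectation is radial, so $N\in C^2[0,1)$. For $p\le d-2$, the bound on $V$ and dominated convergence show that $N$ is continuous in $(\alpha,x)$ up to $x=1$.

Since $2\beta(U-\beta\eta)^\top(U+\eta)=\alpha^2-A^2-\beta^2B^2$, the product rule in $\eta$ gives
\begin{align}
\Delta Y^q&=pA^{p-2}B^{-p-2}\{(d-2)(\beta^2B^2-A^2)+p\alpha^2\}\notag\\
&=p\alpha\,Y^{q-1}V^2\{dk+2(d-2)\beta\,\eta^\top U\}.\label{lap}
\end{align}
Also, $\eta^\top\nabla Y=\alpha\{(1-x)(1+\beta x)V^2-(1-\beta x)V\}$. Put $\nu=N^{1-q}\E(Y^{q-1}V)$ and $\nu_2=N^{1-q}\E(Y^{q-1}V^2)$. Taking expectations, and using $2\eta^\top U=V^{-1}-1-x$, we get
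\begin{align*}
dN'+2xN''+(p-2)xN'^2/N&=\alpha\left[(d-2)\beta\nu+\{p\alpha-(d-2)(1+\beta x)\}\nu_2\right],\\
2xN'&=\alpha\left[(1-x)(1+\beta x)\nu_2-(1-\beta x)\nu\right].
\end{align*}
Eliminating $\nu_2$ yields
\begin{equation}\label{ode}
(1-x)\left\{N'+\frac\varepsilon2xN''+\sigma x\frac{N'^2}N\right\}=\alpha\nu(k-\beta h)+\{h-(1+c_1)x\}N',\qquad h=\frac{2p\alpha x}{d(1+\beta x)},
\end{equation}
with $N(0)=1$ and $N'(0)=\alpha k$.

\begin{lem}\label{inv}
For $2\le p\le d-2$, the function $(1+cx)(\E V^q)^{1/q}$ is non-increasing on $[0,1]$. Consequently, $(\E_rS^{-q})^{1/q}\le m_c$ for all $r$ and $\lambda$.
\end{lem}

\noindent{\bf Proof.} Take $\alpha=1$, so that $Y=V$, $\nu=N$ and $k=-c$. For $L=N'/N$, (\ref{ode}) becomes
\begin{equation}\label{ric}
(1-x)\left\{L+\tfrac\varepsilon2xL'+\left(\sigma+\tfrac\varepsilon2\right)xL^2\right\}=-c(1+2xL),\qquad L(0)=-c .
\end{equation}
Fix $z\in(-1,c)$. Suppose that $L(x)=-z/(1+zx)$ at a first point $x\in(0,1)$. There $L'\ge z^2/(1+zx)^2\ge0$, and (\ref{ric}) gives $z(1-x)\ge c(1-zx)\ge c(1-x)$, which is false. Hence $L<-z/(1+zx)$ throughout, and we let $z\uparrow c$. The consequence follows by scaling and the symmetry in $(r,\lambda)$. \qed

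\subsection{Proof of Lemma \ref{key}}

For $\lambda\ge1$ we have $m_\gamma=x/(1+\gamma x)$. The cases $\lambda=1$ and $k=0$ follow from Steps 1 and 2 by continuity.

\medskip\noindent{\bf Step 1: $\lambda>1$ and $k<0$.} Let $y(x)=\E V$ and
\[
h_1=\frac h{1+c_1}=\frac{p\alpha x}{(d-2)(1+\beta x)}\in(0,1).
\]
We first show that
\begin{equation}\label{nu}
\nu\,(1+\beta h/|k|)\ge y\,(1-h_1).
\end{equation}
Put $\bar V=\E(Y^{q-1}V)/\E Y^{q-1}$. Then $\nu=N/\{\alpha(1+\beta x)-\beta/\bar V\}$, and $N\ge\E Y$ gives
\begin{equation}\label{ynu}
\frac y\nu\le\frac{\alpha(1+\beta x)-\beta/\bar V}{\alpha(1+\beta x)-\beta/y}.
\end{equation}
Suppose that $\beta\le0$. Since $Y$ increases with $V$, we have $\bar V\ge y$, and so $\nu\ge y$. Also $|k|\ge(1+c_1)|\beta|$ by (\ref{k}), and (\ref{nu}) follows.

Suppose that $\beta>0$, so that $\beta<1$ and $|k|\le c\le(1+c_1)/2$. With $f(T)=Y^{q-1}V$, we have $1/\bar V=1+x+2\sqrt x\,\E(Tf)/\E f$, while $1/y\le1+x$ by Jensen's inequality. The identity
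\[
A^2B^2=\{(1-\beta x)T+(1-\beta)\sqrt x\}^2+(1+\beta x)^2(1-T^2)
\]
and the bound $(1-T^2)V\le1\le\alpha/(1+\beta x)$ give
\[
-(1-T^2)\frac{f'}f=2\sqrt x\,(1-T^2)\left\{V+(q-1)\frac{\alpha(1+\beta x)}{A^2B^2}\right\}\le\frac{p\alpha\sqrt x}{1+\beta x}.
\]
By (\ref{stein}), $-\sqrt x\,\E(Tf)/\E f\le h_1$. The numerator in (\ref{ynu}) is thus at most $1+\beta^2x+2\beta h_1$, and the denominator is at least $1+\beta^2x$. Hence $y/\nu\le1+2\beta h_1\le1+\beta h/|k|$, which proves (\ref{nu}).

We now compare $N$ with $1+\alpha kM$, where $M(x)=\{1-(1-x)y\}/(1+c_1)$. Lemma \ref{inv} and (\ref{ric}), taken with $p=2$, give
\[
y\le(1+c_1x)^{-1},\qquad y'\le0,\qquad(1-x)\left(y'+\tfrac\varepsilon2xy''\right)=-c_1(y+2xy').
\]
Therefore $M(0)=0$, $M'(0)=1$, $M\ge x/(1+c_1x)$, $M'\ge y/(1+c_1)$, and
\begin{equation}\label{M}
(1-x)\left(M'+\tfrac\varepsilon2xM''\right)=(1-x)(y+xy')=y-(1+c_1)xM' .
\end{equation}
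Fix $\vartheta\in(0,1)$. We have $N'<\vartheta\alpha kM'$ at $0$. At a first point of equality in $(0,1)$ we would have $N''\ge\vartheta\alpha kM''$, and (\ref{ode}) and (\ref{M}) would give $\vartheta k(y-hM')\le\nu(k-\beta h)$. Division by $k<0$ leads to
\[
\nu(1+\beta h/|k|)\le\vartheta(y-hM')\le\vartheta y(1-h_1),
\]
contradicting (\ref{nu}). So $N'<\vartheta\alpha kM'$ on $[0,1)$. Integrating and letting $\vartheta\uparrow1$, we obtain $N\le1+\alpha kM\le1+\alpha kx/(1+c_1x)$.

\medskip\noindent{\bf Step 2: $\lambda>1$ and $k>0$.} Here $\beta>0$. It suffices to show, for each $\vartheta>1$, that $N'<\vartheta\alpha k(1+\gamma x)^{-2}$ on $[0,1)$. This holds at $0$. Suppose that equality occurs at a first point $x$. There $N''/N'\ge-2\gamma/(1+\gamma x)$ and $N\le1+\vartheta\alpha kx/(1+\gamma x)$. Since $c+\alpha k-\beta=\beta(\sigma+k)\ge0$,
\[
\frac{N'}N\ge\frac{\gamma+\vartheta\alpha k}{1+(\gamma+\vartheta\alpha k)x}-\frac\gamma{1+\gamma x}\ge\frac\beta{1+\beta x}-\frac\gamma{1+\gamma x}.
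\]
Put $Q=(1+\beta x)(k-\beta h)=k(1-x)+c\alpha(\alpha-2)x$. Multiplying (\ref{ode}) by $(1+\beta x)/N'$ gives
\begin{equation}\label{touch}
(1-x)\left\{1+(1+\sigma)\beta x-(\varepsilon+\sigma)\gamma x\frac{1+\beta x}{1+\gamma x}\right\}\le\frac{\alpha\nu}{N'}\,Q+x\{Q-c\alpha(1+\beta x)\}.
\end{equation}
The left side is positive because $\varepsilon+\sigma\le1$, so $Q>0$. H\"older's inequality and Lemma \ref{inv} give $\nu\le1/(1+cx)$, whence
\[
\frac{\alpha\nu}{N'}<\frac{(1+\gamma x)^2}{k(1+cx)}=\frac{1+(c+\zeta)x}{k},\qquad\zeta=2(\gamma-c)+\frac{(\gamma-c)^2x}{1+cx}.
\]
Insert this in (\ref{touch}), use (\ref{k}), and divide by $x(1-x)$. With $J=c\alpha/k\ge c/(1+\sigma)$, the result is
\begin{equation}\label{contra}
\frac J{1-x}\left\{\varepsilon(1+\beta x)+\sigma(\alpha+2\beta x)-\zeta(\alpha-2)x\right\}<(\varepsilon+\sigma)\gamma\,\frac{1+\beta x}{1+\gamma x}+\zeta .
\end{equation}
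We show that (\ref{contra}) is impossible.

\emph{Case $\gamma=c$.} Then $\zeta=0$, and it is enough to check that $J\{\varepsilon+\sigma\min(\alpha,2)\}\ge c(\varepsilon+\sigma)$. If $\alpha\le2$, then $k\le\varepsilon+\sigma\alpha$, so the left side is at least $c\alpha\ge c$. If $\alpha\ge2$, it is at least $c(\varepsilon+2\sigma)/(1+\sigma)\ge c(\varepsilon+\sigma)$.

\emph{Case $\gamma=c_1>c$ and $d\ge3p+6$.} Then $\sigma>0$, $\varepsilon+\sigma\le1/3$ and $c\ge2/3$. Moreover $\zeta=\sigma(2+\tau)$, where $\tau=\sigma x/(1+cx)\le\min(x,1/5)$. In the term $J\varepsilon(1+\beta x)/(1-x)$, use $J/(1-x)\ge c_1-\sigma(1+c_1)$. After division by $\sigma$, (\ref{contra}) implies
\[
J\,\frac{\alpha+2x-\tau(\alpha-2)x}{1-x}<(1+\varepsilon c_1)(1+\beta x)+2+\tau ,
\]
and hence
\begin{equation}\label{contra2}
J\left\{\alpha+(x+x^2)\left(\tfrac45\alpha+2\right)\right\}<3+\varepsilon+(1+\varepsilon)\alpha x .
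\end{equation}
On the other hand,
\[
0<k\le\tfrac23(2\alpha-3)-\varepsilon(\alpha-1)\le\tfrac23(2\alpha-3)\left(1-\tfrac34\varepsilon\right),
\]
so that $2\alpha>3$ and $J\ge(1+\frac34\varepsilon)\alpha/(2\alpha-3)$. Expansion shows that
\[
\alpha\left\{\alpha+(x+x^2)\left(\tfrac45\alpha+2\right)\right\}-(2\alpha-3)\left(3+\tfrac65\alpha x\right)\ge\left(\alpha-3-\tfrac45\alpha x\right)^2\ge0 .
\]
The left side of (\ref{contra2}) is thus at least $(1+\frac34\varepsilon)(3+\frac65\alpha x)$, which exceeds the right side. This contradiction completes Step 2.

\medskip\noindent{\bf Step 3: $\lambda<1$.} Now put $x=\lambda^2$, $\xi=2\sqrt x/(1+x)$ and $\widetilde N=(\E Y^q)^{1/q}$. We must show that $\widetilde N\le1+\alpha k/(1+\gamma x)$, where
\begin{equation}\label{in}
Y=\frac{x+\beta^2-2\beta\sqrt x\,T}{1+x+2\sqrt x\,T},\qquad(1+x)Y=x+\beta^2-\alpha(x+\beta)\frac{\xi T}{1+\xi T}.
\end{equation}

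\emph{(i) Suppose that $\beta\ge1$, or that $\beta>0$ and $d\ge3p+6$.} Then $Y/\beta^2$ is the variable of Steps 1 and 2 with $1/\beta$ in place of $\beta$. Therefore
\[
\widetilde N\le\beta^2+\frac{\alpha(1+\sigma-c\beta)x}{1+\gamma'x},
\]
where $\gamma'\in\{c,c_1\}$, and $\gamma'=c_1$ if $d\ge3p+6$. The quantity $1+\alpha k/(1+\gamma'x)$ exceeds this bound by
\[
\frac\alpha{1+\gamma'x}\left\{(1-x)(\varepsilon+\sigma\alpha)+x(\beta-1)(c_1-\gamma')\right\}\ge0 .
\]
If $d\ge3p+6$, then $\gamma=\gamma'$. Otherwise $k>0$ and $\gamma=c\le\gamma'$. The claim follows in both cases.

\emph{(ii) Suppose that $x+\beta\ge0$ and that (i) does not apply.} Then $|\beta|<1$. Let $Y_1$ be the value of $Y$ at $\lambda=1$, so that $2Y_1=1+\beta^2-\alpha^2T/(1+T)$. We already know that $(\E Y_1^q)^{1/q}\le N_1:=1+\alpha k/(1+\gamma)$. Put $z=\xi(x+\beta)/\alpha$, which satisfies $0\le z\le1-(1-x)/\alpha$. As $T/(1+\xi T)\ge T/(1+T)$, (\ref{in}) gives $(1+x)Y\le2zY_1+x+\beta^2-z(1+\beta^2)$. By Minkowski's inequality,
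\begin{equation}\label{mink}
(1+x)\widetilde N\le2zN_1+\{x+\beta^2-z(1+\beta^2)\}_+ .
\end{equation}
Let $k>0$, so that $N_1\ge1$. We have $2z\le1+x$ and $x+\beta^2\le(1+x)(1+\beta^2)/2$. The positive part in (\ref{mink}) is thus at most $(1+x-2z)N_1$. Hence $\widetilde N\le N_1$, which suffices.

Let $k\le0$, so that $2N_1=\alpha^2/\kappa-2\beta\ge1+\beta^2$. We also have $2N_1\ge\alpha$. This is clear if $\beta\le0$. If $\beta>0$, then $d<3p+6$, so $\kappa\le8/9$ and $2N_1-\alpha\ge(3\alpha-4)^2/8$. These two bounds show that the positive part in (\ref{mink}) is at most $2(1-z)N_1-(1-x)$. Therefore
\[
\widetilde N-1\le\frac{2\alpha k}{(1+x)(1+c_1)}\le\frac{\alpha k}{1+c_1x}.
\]

\emph{(iii) Suppose that $x+\beta<0$.} Then $k<0$. Since $T/(1+\xi T)\le T$, (\ref{in}) gives
\[
0\le Y\le Z:=Y_0+HT,\qquad Y_0=\frac{x+\beta^2}{1+x},\qquad H=\frac{\alpha|x+\beta|\xi}{1+x}.
\]
The function $Z$ is positive on $[-1,1]$, so $H<Y_0$ and $1-T^2\le2Z/Y_0$. By (\ref{stein}),
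\[
\E Z^q=Y_0\,\E Z^{q-1}+\frac{(q-1)H^2}{d-1}\,\E\{(1-T^2)Z^{q-2}\}\le\left\{Y_0+\frac{(p-2)H^2}{(d-1)Y_0}\right\}\E Z^{q-1}.
\]
By H\"older's inequality, the last factor in braces bounds $\widetilde N$. Now $(p-2)/(d-1)\le4\sigma/3$, and
\[
\frac{H^2}{Y_0}=\alpha^2\,\frac{4x}{(1+x)^3}\,\frac{(x+\beta)^2}{x+\beta^2}\le\frac{16}{27}\,\frac{\alpha^2}{1+x}.
\]
Since $(1-\beta)(1+c_1x)-(c_1-\beta)(1+x)=\varepsilon(1+\beta x)\ge0$, we conclude that
\[
\widetilde N\le1-\frac{\alpha(1-\beta)}{1+x}+\frac{\sigma\alpha^2}{1+x}\le1+\frac{\alpha(\beta-c_1+\sigma\alpha)}{1+c_1x}=1+\frac{\alpha k}{1+c_1x}.
\]
This establishes (\ref{goal}) in all cases. \qed

\end{document}
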